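# Proportional-Fair Sharing with Correlated Interval Lengths: Universal Approximation by the Mean ODE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A base station shares one transmitter among $N\ge2$ users by proportional fair sharing (PFS). If each transmission takes one slot, the throughputs follow a mean ODE with a unique, stable and optimal equilibrium, even for channels that are correlated in time. For transmissions of random length, Kushner and Whiting left the correlated case open. We show that these conclusions fail there, and that the ODE can approximate essentially any symmetric dynamics.

The users are independent and statistically identical. They have Rayleigh fading with covariance tending to zero, and rates proportional to the SNR. The lengths are specially constructed, but depend only on each user's own fading and private randomness. We treat the deployed rule, which ignores the lengths, and the Kushner–Whiting rule, which here is told the lengths and charges for them.

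With lengths of at most eight slots, there is a cube $Q=[a,b]^N$ on which the mean throughput map can uniformly approximate any continuous map $Q\to Q$ that is symmetric in the users. For the deployed rule, the map must depend only on the ratios of the scheduling weights, and the fading must be correlated at lag four. Long run throughputs can then fail to exist (with $N\ge3$ for the deployed rule). With longer intervals, a suitable scale for the rates and, for the deployed rule, slow fading, any $0<a<b$ can be used. Identical users can then be held at arbitrarily unequal throughputs.

In the other direction, we prove the uniqueness that simulations had indicated for the deployed rule with i.i.d. data, assuming bounded rates with a bounded density and small regularizing constants.

## 1 Introduction and Background

PFS selects the user whose current rate is largest relative to its past throughput. For transmissions of one slot, Kushner and Whiting [10] used stochastic approximation to show that the throughputs follow a cooperative ODE, whose unique equilibrium maximizes a logarithmic utility. Other approaches are in [1, 14]. Correlation in time plays no role in the limit, which depends only on the distribution of the rates in a single slot.

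With retransmissions, a selected user holds the transmitter for a random number of slots. Section 3.4 of [9] discusses two rules for this model: the one used in practice, and a modification that charges for the expected length. For the modification, uniqueness and optimality are asserted when rates and lengths are i.i.d. For the rule used in practice, uniqueness is supported only by simulations of the i.i.d. case. The correlated case is left open for both.

Later work on variable lengths includes the optimal algorithms of Neely [11], for data that are i.i.d. over long blocks. Switching delays and restricted decision times are known to alter the stability regions of queues with correlated channels [5, 13], and PFS can fail to stabilize queues with finite arrival rates [4]. These results do not describe the dynamics of the two rules for backlogged users.

We show that stationarity, mixing, bounded lengths, and independent, identical users with standard Rayleigh fading do not suffice for convergence. Theorem 2 shows that, on a fixed cube, the only restrictions on the mean dynamics are continuity and the obvious invariances, up to an arbitrarily small error. Theorem 3 does the same on arbitrarily large cubes, using longer intervals and rescaled rates. For the deployed rule both theorems need correlated fading, and Theorem 4 shows that some correlation is necessary.

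The mechanism is that the scheduler chooses its own sampling times. If almost all lengths are multiples of four, the residue of the decision slots modulo four acts as a register with a long memory. A user that offers a shorter length changes the register if it is selected. A fixed sequence of such offers can therefore compute a function of the scheduling weights. The result determines which slots are sampled afterwards, and hence the throughputs.

The computation borrows the use of Bernstein polynomials from Keane and O'Brien [8], and the idea of inference with a few states and time-varying transitions from Cover [6]. Theorems of the same "anything goes" type are known for excess demand [7], competing species [12], replicator dynamics [3] and autobidding [2].

Our lengths are artificial and have long memory. We do not claim that an existing retransmission protocol produces them. The results show that a convergence theorem for random intervals needs hypotheses on the temporal structure that the one-slot theory does not need.

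## 2 The Algorithm and the Main Results

**The model and the two rules.** Slot $n$ is a *decision slot* if the transmitter is free at its start. If user $i$ is then selected, it sends $r_{i,n}\ge0$ units of data and holds the transmitter for $s_{i,n}\in\{1,\dots,L\}$ slots. The vectors $r_n,s_n$ are defined for all integers $n$, and the scheduler does not affect them. Let $Y_{i,n}=r_{i,n}$ if user $i$ is selected in slot $n$, and $Y_{i,n}=0$ otherwise. The throughputs satisfy

$$\theta_n=\theta_{n-1}+\epsilon_n[Y_n-\theta_{n-1}],\qquad \epsilon_n=\epsilon\ \text{ or }\ \epsilon_n=1/n. \tag{1}$$

(In [9] the data are credited at the end of the interval, a second order change in each update.) In a decision slot the scheduler selects the *maximizer* of

$$w_ir_{i,n}-\lambda s_{i,n},\qquad i\le N. \tag{2}$$

The parameter $\pi=(w,\lambda)$ is a function $\pi(\theta)$ of the current throughput. With constants $d_i>0$, we take $w_i=1/(\theta_i+d_i)$ and

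$$\text{Rule I: }\ \lambda=0,\qquad\qquad \text{Rule II: }\ \lambda=\sum_l\frac{\theta_l}{\theta_l+d_l}.$$

Rule I is the deployed rule, (26) of [9]. Rule II is (25) of [9] in the case where the channel state reveals the lengths.

**Definitions and assumptions.** Write $|\cdot|$ for the $\ell^1$ norm and $\mathbf 1$ for the vector of ones.

**A1.** *The sequence $(r_n,s_n)$ is stationary and ergodic, $E|r_0|<\infty$, and $r_0$ has a density.*

**A2.** *With positive probability, all $N$ lengths equal one in each of $L$ consecutive slots.*

By A1, ties in (2) have probability zero for each $\pi$. The slot following a run as in A2 is a decision slot whatever happened earlier. Call it a *restart*. Running (2) with $\pi$ frozen, from the latest restart, defines a stationary sequence $Y_n(\pi)$. Put

$$\Phi(\pi)=EY_0(\pi),\qquad F(\theta)=\Phi(\pi(\theta)).$$

Let $X_n$ be the vector with component $r_{i,n}$ for the maximizer of $w_ir_{i,n}$ and zeros elsewhere. Then $h(w)=EX_0$ is the mean throughput for unit lengths.

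**The limiting process.** Interpolate (1) by giving slot $n$ the duration $\epsilon_n$. The next theorem is the analog of Theorem 1 of [9].

**Theorem 1.** *Assume A1 and A2. Then $\Phi$ is continuous, and the following holds with probability one. Take any sequence of runs of (1) with bounded initial values. Suppose either that they start at slot $0$ and $\epsilon\to0$, or that $\epsilon_n=1/n$ and their starting slots tend to infinity. Then a subsequence of the interpolations converges, uniformly on bounded intervals, to a solution of*

$$\dot\theta=F(\theta)-\theta. \tag{3}$$

*Proof.* Only finitely many slots have passed since the latest restart, and almost surely none has a tie. So $Y_0(\cdot)$ is almost surely constant near any given $\pi$. Hence it is continuous in $L^1$, and $\Phi$ is continuous.

Let $B$ be a ball in the orthant with rational radius and rational center $\theta_B$, and let $l$ be an integer. Call $n$ *good* if $[n-l,n]$ contains a restart and, in each slot of $[n-l,n]$, the maximizer is the same for all $\theta\in B$. Put $Z_n=|r_n|I_{\{n\text{ is not good}\}}$.

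Apply the ergodic theorem to the countably many sequences $|r_n|$, $Z_n$ and $Y_n(\pi(\theta_B))$, with summation by parts if $\epsilon_n=1/n$. Almost surely, their $\epsilon_n$-weighted sums over any interpolated interval $[t,t']$ converge to $t'-t$ times their means. Since $|Y_n|\le|r_n|$, a subsequence of the interpolations has a locally Lipschitz limit $\theta(\cdot)$.

Suppose that $\theta(\cdot)$ is in the relative interior of $B$ on $[t,t']$. Far along the subsequence, $Y_n=Y_n(\pi(\theta_B))$ in all good slots of this interval, apart from the first $l+L$. Therefore

$$\Big|\theta(t')-\theta(t)-\int_t^{t'}[F(\theta_B)-\theta(v)]\,dv\Big|\le2(t'-t)EZ_0 .$$

Divide by $t'-t$ and let $t'\downarrow t$. Then let $B$ shrink to $\theta(t)$, and finally let $l\to\infty$. Since $EZ_0\to0$, (3) follows. ∎

**Rayleigh fading.** We work with the Rayleigh example of [9].

**A3.** *$r_{i,n}=\gamma|H_{i,n}|^2$ with $\gamma>0$, and all $d_i$ equal $d$. The $H_i$ are independent copies of a stationary, circularly symmetric complex Gaussian sequence with unit variance and covariance $\rho(n)\to0$.*

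This includes Clarke's model $\rho(n)=J_0(\omega n)$, Gauss–Markov fading $\rho(n)=\rho^{|n|}$ with $0<\rho<1$, and white fading. Such sequences are mixing. Their spectral measures have no atoms, so all their finite-dimensional distributions are nondegenerate.

Let the $\zeta_i$ be independent copies of a stationary mixing sequence, independent of the fading. They serve as private randomness. Call the lengths *admissible* if:

- $s_{i,n}$ is a function, the same for all $i$ and $n$, of finitely many present and past values of $(|H_i|,\zeta_i)$;
- A2 holds and $\Phi$ is locally Lipschitz.

Then A1 holds, and the users are independent and statistically identical.

Call a map $G$ *compatible* if it is continuous and commutes with permutations of the users. For Rule I, require also that it depend only on the ratios $(\theta_i+d)/(\theta_j+d)$. Admissible lengths always give a compatible $F$. The main theorems are converses.

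**Theorem 2.** *Assume A3 and $N\ge2$, and let $q\ge4$ be an integer. Use Rule II, or use Rule I and assume $\rho(q)\ne0$. There is a cube $Q=[a,b]^N$, $0<a<b$, with the following property. For every compatible $G:Q\to Q$ and every $\delta>0$, there are admissible lengths bounded by $2q$ such that $|F-G|<\delta$ on $Q$.*

The cube may be small, but neither it nor the bound $2q$ depends on $G$ or $\delta$. Eight slots suffice for Gauss–Markov fading, however weak the correlation.

**Theorem 3.** *Let $N\ge2$, $d>0$ and $\delta>0$. Let $Q=[a,b]^N$ for any $0<a<b$, and let $G:Q\to(0,\infty)^N$ be compatible. There are $L$, $\gamma$ and $\rho_0<1$ with the following property. For any fading as in A3, with $|\rho(1)|\ge\rho_0$ in the case of Rule I, there are admissible lengths bounded by $L$ such that $|F-G|<\delta$ on $Q$.*

**Consequences.** Call a nonempty compact set *trapping* if every solution of (3) that starts in it lies in its interior at all later times.

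**Corollary.** *Under the conditions of Theorem 2, each of (a) and (b) can be arranged with admissible lengths bounded by $2q$.*

*(a) Let $\Xi$ be a continuous vector field on a closed ball of dimension $N-1$ (Rule I) or $N$ (Rule II). On some ball, after an affine change of coordinates and a time change, (3) is as close as desired to $\dot x=\Xi(x)$. For Rule I this refers to the projection of $\theta$ along the rays from $-d\mathbf 1$. In particular, there can be arbitrarily many disjoint trapping sets.*

*(b) If $N\ge3$ (Rule I) or $N\ge2$ (Rule II), there is a trapping set $V$ with no equilibrium. A run with $\epsilon_n=1/n$ that starts in $V$ at slot $n_0$ has no limiting throughput, with probability tending to one as $n_0\to\infty$.*

*For any $R>1$, (c) can be arranged with suitable $L$ and $\gamma$ and, for Rule I, sufficiently slow fading.*

*(c) There is a trapping set on which $\theta_1>R\theta_2$. For Rule II there can also be two trapping sets such that every user gets over $R$ times as much on one as on the other.*

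*Proof.* (a) Let $Q'$ be the cube concentric with $Q$ and half as large. For Rule II, place the ball in the interior of $Q'$, within the region $\theta_1>\dots>\theta_N$. Its permuted copies are disjoint. On the ball put $G(\theta)=\theta+c\,\Xi(\theta)$, with $c>0$ small. Extend $G$ symmetrically and continuously with values in $Q'$, making it equal to the center of $Q$ away from the copies. Apply Theorem 2 with $\delta$ much smaller than $c$. The cube $Q$ is then trapping.

For Rule I, do the same in the hyperplane through the center of $Q$ orthogonal to $\mathbf 1$, and extend $G$ to be constant along the rays. Write $y=\theta+d\mathbf 1$, so that the hyperplane is $|y|=C$, and let $z=Cy/|y|$. Over the ball, $\dot y=z+c\,\Xi-y+O(\delta)$. Since the components of $\Xi$ sum to zero, $\dot z=(C/|y|)(c\,\Xi+O(\delta))$.

(b) Choose $\Xi$ to be nonzero on a tube around a circle and to point strictly inward on the boundary of the tube. Both properties survive small perturbations, which gives $V$.

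By Theorem 1, there is an almost surely finite $n^*$ such that any run that is in $V$ at a slot $n\ge n^*$ is again in $V$ one unit of interpolated time later. So a run started at $n_0\ge n^*$ visits $V$ infinitely often. A limit would lie in $V$ and, by Theorem 1, be an equilibrium.

(c) If $G$ equals the constant $z$ near an interior point $z$ of $Q$, a small ball around $z$ is trapping for small $\delta$. Apply Theorem 3 with a $z$ that has distinct components and $z_1>Rz_2$. For the last statement use the two points $\mathbf 1$ and $2R\mathbf 1$. ∎

## 3 Construction of the Interval Lengths

**3.1. Reference Systems and the Basic Lemma.** Take $\gamma=1$ until Subsection 3.5. Fix integers $q\ge4$ and $m\ge2$, a level $b_0>0$, and probabilities $\kappa_{\rm on},\kappa_{\rm off}$. Put $L=mq$, and let the $U_{i,n}$ be independent and uniform on $[0,1]$. A user that is *on* has the *ordinary length* $mq$ if $r_{i,n}\le b_0$ and $U_{i,n}<\kappa_{\rm on}$, and $q$ otherwise. For a user that is *off*, replace $\kappa_{\rm on}$ by $\kappa_{\rm off}$.

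In the *reference system* for a set $S$ of users, those in $S$ are on and the others are off. The parameter $\pi$ is frozen, and all decision slots lie in one residue class modulo $q$. Observed on that class, with $q$ as the unit of length, the system satisfies A1 and A2, because all rates can exceed $b_0$ for $m$ successive steps. Its mean throughput per slot, $\Phi^S(\pi)$, is therefore well defined and continuous.

Let $\Phi^{k,\rm on}$ be the average of $\Phi^S$ when $k\in S$ and each other user is in $S$ independently with probability $1/q$. Define $\Phi^{k,\rm off}$ likewise with $k\notin S$. For $u\in[0,1]^N$ put

$$\Psi(\pi,u)=\frac1N\sum_k\big[u_k\Phi^{k,\rm on}(\pi)+(1-u_k)\Phi^{k,\rm off}(\pi)\big]. \tag{4}$$

**Lemma.** *Assume A3. Let $K\subset(0,\infty)^N\times[0,\infty)$ be compact and invariant under permutations of the users. Let $u:K\to[0,1]^N$ be continuous, commute with permutations, and take equal values at proportional parameters. For each $\delta>0$ there are admissible lengths bounded by $L$ such that $|\Phi(\pi)-\Psi(\pi,u(\pi))|<\delta$ on $K$.*

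The proof occupies the next two subsections. It is enough to obtain an error $O(\delta)$, with a constant depending only on $N$.

**3.2. A Program that Computes $u_k$.** Choose $b_*$ such that

$$b_*w_k>b_0w_j\quad\text{for all }j,k\text{ and all }\pi\in K. \tag{5}$$

If user $k$ offers rate $b$ and length one, while the others have length $q$, then it is the maximizer with probability

$$g^k_b(\pi)=\prod_{j\ne k}\Big[1-\exp\Big(-\frac{bw_k+\lambda(q-1)}{w_j}\Big)\Big]. \tag{6}$$

*The values (6) for $b\ge b_*$ determine $u_k(\pi)$.* Indeed, (6) is an entire function of $b$, so these values determine it everywhere. Its only real zero is $-\lambda(q-1)/w_k$, which gives $\lambda/w_k$. After a translation it becomes $\prod_{j\neq k}(1-e^{-yw_k/w_j})$. The smallest ratio $w_k/w_j$ is the exponential rate at which this product approaches one. Cancel the corresponding factor and repeat. This determines $\pi$ up to scale and a permutation fixing $k$, and hence determines $u_k(\pi)$.

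By the Stone–Weierstrass theorem, $-\log[1-(1-\delta/2)u_k]$ is a uniform limit on $K$ of polynomials in finitely many of the $g^k_b$. Take the positive part of a close approximation. This gives levels $b_1,\dots,b_D\ge b_*$ and a continuous $\psi\ge0$ on $[0,1]^D$ such that

$$\big|1-e^{-\psi(g)}-u_k(\pi)\big|<\delta\quad\text{on }K,\qquad g=(g^k_{b_1}(\pi),\dots,g^k_{b_D}(\pi)). \tag{7}$$

By symmetry, the same levels and the same $\psi$ serve for all $k$.

For a binary $D\times\nu$ array $e$, let $\bar e$ be the vector of its row averages. The Bernstein polynomial

$$B(g)=\sum_e\psi(\bar e)\prod_{a,l}g_a^{e_{al}}(1-g_a)^{1-e_{al}}$$

converges uniformly to $\psi$ as $\nu\to\infty$. Fix $\nu$ with $|B-\psi|<\delta$.

**The program.** Consider a register with values modulo $q$. An *instruction* $(x\to y;b)$ has a random outcome, win or loss. If it is won and the register holds $x$, the register changes to $y$. Otherwise nothing changes. There are two kinds:

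- A *test* is $(2\to3;b_a)$. Ideally it is won with probability $g_a$, independently of everything else.
- A *sweep*, written $x\Rightarrow y$, is $(x\to y;b_\infty)$ for a large level $b_\infty\ge b_*$. Ideally it is always won.

The program first sweeps every $x\ne1$ to $1$. It then performs $J$ independently drawn rounds of the following form.

1. Draw an array $e$ uniformly, and sweep $1\Rightarrow2$.
2. For each $(a,l)$, perform the test at level $b_a$. If $e_{al}=1$, follow it by $2\Rightarrow1$ and then $3\Rightarrow2$. If $e_{al}=0$, follow it by $3\Rightarrow1$.
3. With probability $2^{D\nu}\psi(\bar e)/J$, sweep $2\Rightarrow0$. Otherwise sweep $2\Rightarrow1$.

The list of instructions is drawn in advance and does not depend on the outcomes.

With ideal outcomes, the value $0$ is absorbing during the rounds. A register that starts a round at $1$ ends step 2 at $2$ exactly when the test outcomes agree with $e$, and otherwise ends it at $1$. It is thus absorbed in that round with probability $B(g)/J$. The final value is $0$ with probability $1-(1-B(g)/J)^J$.

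Fix $J\ge2^{D\nu}\max\psi$ so large that this is within $\delta$ of $1-e^{-B(g)}$ for all $g$. By (7), it is then within $3\delta$ of $u_k(\pi)$.

**3.3. The Lengths and Their Mean Throughput.** Each user independently cuts time into blocks of $M$ or $M+1$ slots, with equal probabilities, by a stationary renewal process. To each block it attaches an independent copy of the random program and an independent *offset* $o$, uniform modulo $q$.

The first $T<M$ slots of a block are its *program period*. In the rest of the block the user has its ordinary length. It is on in the slots $n\equiv o$ and off in the others.

In a program period of user $k$, the first $L$ slots have length one. The instructions are then placed in order, using a spacing $\Delta\ge L$ and a width $\eta>0$. The instruction $(x\to y;b)$ goes in the first slot $n$ that is at least $\Delta$ slots after the previous instruction (or after the $L$th slot) and satisfies

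$$n-o\equiv x,\qquad b\le r_{k,n}\le b+\eta,\qquad r_{k,n-lq}>b_*\ \text{ for }1\le l<m. \tag{8}$$

The length in that slot is the number in $\{1,\dots,q-1\}$ congruent to $y-x$. All remaining slots of the program period have length $q$. Instructions that do not fit are dropped.

**The lengths are admissible.** The block length, the position in the block, the offset and the program form a finite, irreducible, aperiodic Markov chain. This chain and the $U_{i,n}$ make up $\zeta_i$. All users start a block in the same slot with positive probability, so A2 holds.

Let $\tau$ be the time back from slot $0$ to the latest restart produced by such a common start. It has finite mean and is independent of the fading. If $Y_0(\pi)\ne Y_0(\pi')$, then for some $t\le\tau$ the vector $r_{-t}$ lies between two hyperplanes

$$w_ir_i-w_jr_j=\lambda l,\qquad w_i'r_i-w_j'r_j=\lambda'l,\qquad i\ne j,\ |l|<L.$$

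The integral of $1+|r|$ over these regions, under the exponential density, is locally $O(|\pi-\pi'|)$. Also $E[\,|r_0|\mid r_{-t}]\le N+|r_{-t}|$. Summing over $t$ with weights $P(\tau\ge t)$ shows that $\Phi$ is locally Lipschitz.

**The scheduler executes the program.** Freeze $\pi\in K$, and consider a program period of user $k$ that meets no other program period. Define the register at slot $n$ to be the first decision slot at or after $n$, minus $o$, modulo $q$. After the first $L$ slots, it can change only in instruction slots, since all other lengths are multiples of $q$.

Let $n$ carry the instruction $(x\to y;b)$. *Then $n$ is a decision slot if and only if the register holds $x$.* Necessity is clear. Suppose that the register holds $x$ but $n$ is not a decision slot. The interval covering $n$ began after $n-L$, so its length is a multiple of $q$. The next decision slot is congruent to $n$. Hence the interval began at $n-lq$ for some $1\le l<m$, and has length $mq$. It therefore belongs to another user, whose rate was at most $b_0$. But in that slot user $k$ had length $q$ and, by (8), a rate above $b_*$. By (5) the other user was not the maximizer, a contradiction.

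Next, $k$ is the maximizer in slot $n$ exactly when

$$w_kr_{k,n}+\lambda(q-s_{k,n})>\max_{j\ne k}w_jr_{j,n}. \tag{9}$$

Competitors of length $mq$ need no separate treatment: by (5), they lose both in (2) and in (9). Thus the register follows the program, with (9) as the winning event. These outcomes do not involve the offsets of the other users.

**Choice of the constants.** Condition on the fading and private variables of user $k$. This fixes the instruction slots, which are bounded in number and at least $\Delta$ apart. Since $\rho(n)\to0$, the joint law of the other users' fading in these slots tends in total variation to the product law as $\Delta\to\infty$, uniformly in the positions of the slots.

So we can take $b_\infty$ large, $\eta$ small and $\Delta$ large, with the following effect. Whenever all instructions are placed, the conditional law of the outcomes (9) is within $\delta$ of the ideal law in total variation, for all $\pi\in K$.

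The conditions on the rates in (8) have positive probability, and by mixing they recur along every residue class. Choose $T$ so that all instructions are placed with probability at least $1-\delta$.

Next choose $n_1$ so large that the following holds for every $S$, every residue class and every $\pi\in K$. The average throughput of that reference system over slots $1,\dots,n_1$ differs from $\Phi^S(\pi)$ by at most $\delta/(q2^N)$ in mean, even after maximizing the difference over the first decision slot in $[1,L]$. This is possible because all such runs agree with the stationary one after $m$ successive steps in which all rates exceed $b_0$. The mean ergodic theorem applies to the stationary run. The convergence is uniform on $K$, by compactness and the $L^1$ continuity shown in the proof of Theorem 1.

Finally, let $\mathcal E$ be the event that no program period meets $[1,n_1]$, and that the last program period to start before slot $1$ meets no other. This event depends only on the block boundaries. The ages of the users' blocks are independent, and each takes any given value with probability at most $1/M$. So we can choose $M$ with $P(\mathcal E)>1-\delta$.

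**The mean throughput.** Condition on block boundaries for which $\mathcal E$ holds. Let $k$ own the last program period, and let $o_1,\dots,o_N$ be the current offsets. Let $x^*$ be the result of running the placed instructions from the value $1$ with the outcomes (9). Then:

- $P(x^*=0)=u_k(\pi)+O(\delta)$;
- $(x^*,o_k)$ is independent of the uniform offsets $o_j$, $j\ne k$;
- except with probability $O(\delta)$, the initial sweeps are placed and won, so that the actual register ends at $x^*$.

From the end of that program period through slot $n_1$, all lengths are multiples of $q$. Outside the exceptional event, the decision slots are thus congruent to $o_k+x^*$. The system then coincides with the reference system for

$$S=\{i:\ o_i\equiv o_k+x^*\}.$$

User $k$ is in $S$ exactly when $x^*=0$, and each other user is in $S$ independently with probability $1/q$.

By stationarity, $\Phi(\pi)$ is the mean of the average of $Y_n(\pi)$ over slots $1,\dots,n_1$. The complement of $\mathcal E$ contributes $O(\delta)$, since $\mathcal E$ is independent of the fading. On $\mathcal E$ the system always coincides with one of the $q2^N$ reference systems. Replacing the average by the mean throughput of that system therefore costs at most $\delta$, by the choice of $n_1$. These mean throughputs are bounded, so the exceptional event costs $O(\delta)$. By symmetry $k$ is uniformly distributed on $\mathcal E$. Hence $\Phi(\pi)=\Psi(\pi,u(\pi))+O(\delta)$, which proves the Lemma. ∎

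**3.4. Short Intervals: Proof of Theorem 2.** Dividing $\theta$ and $d$ by $\gamma$, we can assume $\gamma=1$. Take $m=2$, $\kappa_{\rm on}=\kappa$ and $\kappa_{\rm off}=0$. Write (4) as $\Psi(\pi,u)=\Psi(\pi,0)+A(\pi)u$. We will show that $A$ is invertible at suitable points of the diagonal.

Let $X^k_n$ be the analog of $X_n$ under (2) when user $k$ has length $2q$ and the others have length $q$. Let $I^k_n$ indicate that $k$ is then the maximizer.

In the reference system for $S$, call $(i,n)$ a *mark* if $i\in S$ and $U_{i,n}<\kappa$. If slot $n-q$ has no mark, then $n$ is a decision slot. The marks are independent of the fading, and the probability of two or more in the slots $-2q,-q,0$ is $O(\kappa^2)$. A single mark at $-2q$ has no effect on slot $0$. One at $-q$ may cause slot $0$ to be skipped, and one at $0$ may change the maximizer. Thus, uniformly in $\pi$,

$$q\,\Phi^S=h(w)-\kappa\sum_{k\in S}v^k+O(\kappa^2),$$

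$$v^k=E\big[I_{\{r_{k,0}\le b_0\}}(X_0-X_0^k)\big]+E\big[I_{\{r_{k,-q}\le b_0\}}I^k_{-q}X_0\big]. \tag{10}$$

So $A=-\kappa W/(Nq)+O(\kappa^2)$, where $W$ has columns $v^k$.

Let $\theta=t\mathbf 1$ with $t>0$, so that all weights are equal. Then $W$ has a common diagonal entry $\alpha$ and a common off-diagonal entry $\beta$. Its eigenvalues are $\alpha+(N-1)\beta$ and $\alpha-\beta$. We claim that both are positive when $b_0=\infty$ in (10).

The first term of (10) arises when user $k$ is replaced by a user with a smaller rate. Its $k$th component is nonnegative, its other components are nonpositive, and their total is nonnegative. Its $k$th component is positive if $\lambda>0$. The second term has a positive sum of components. Hence $\alpha+(N-1)\beta>0$.

The contribution of the second term to $\alpha-\beta$ is

$$E\big[I^k_{-q}\,E[X_{k,0}-X_{j,0}\mid r_{-q}]\big],\qquad j\ne k. \tag{11}$$

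Given $r_{-q}=x$, the $r_{i,0}$ are independent scaled noncentral chi-square variables. The law of $r_{i,0}$ is stochastically increasing in $x_i$, strictly so if $\rho(q)\ne0$. The difference $X_{k,0}-X_{j,0}$ is nondecreasing in $r_{k,0}$, and is strictly increasing after averaging over the other rates. Its conditional mean vanishes if $x_k=x_j$. Since $I^k_{-q}=1$ implies $x_k>x_j$, (11) is nonnegative, and it is positive if $\rho(q)\ne0$. Thus $\alpha>\beta$ under either hypothesis of the theorem.

Put $t_0=h_1(\mathbf 1)/q$. Fix $b_0$ so large that $W$ remains invertible for all $t\in[t_0/2,2t_0]$. For small $\kappa$ the same holds for $A$. By symmetry,

$$\Psi(\pi(t\mathbf 1),\tfrac12\mathbf 1)=f(t)\mathbf 1,$$

where $f$ is continuous and $f(t)=t_0+O(\kappa)$. So for small $\kappa$, $f$ has a fixed point $\bar t$ in that interval.

By continuity there is a cube $Q$ centered at $\bar t\mathbf 1$ such that

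$$A(\pi(\theta))^{-1}\big[z-\Psi(\pi(\theta),0)\big]\in[0,1]^N\quad\text{for all }\theta,z\in Q. \tag{12}$$

Given $G$, define $u$ on $K=\pi(Q)$ by (12) with $z=G(\theta)$. Then $\Psi(\pi(\theta),u)=G(\theta)$, and $u$ is continuous and commutes with permutations.

It remains to check that $u$ agrees at proportional parameters. For Rule I this follows from compatibility. For Rule II, suppose that $\pi(\theta')=\pi(\theta)/c$, where we can assume $c\ge1$. Then $\theta'+d\mathbf 1=c(\theta+d\mathbf 1)$, so $\theta'\ge\theta$ and $\lambda(\theta')\ge\lambda(\theta)>0$. But $\lambda(\theta')=\lambda(\theta)/c$, so $c=1$ and $\theta'=\theta$. The Lemma now gives the theorem. ∎

**3.5. Long Intervals: Proof of Theorem 3.** Put $\hat h_k(\theta)=h_k(w(\theta))$ for Rule I, with $h$ computed for $\gamma=1$, and $\hat h_k=1$ for Rule II. Choose $c>0$ such that $u_k=cG_k/\hat h_k\le1$ on $Q$. For a large $q$, take

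$$m=q,\qquad b_0=q,\qquad \kappa_{\rm on}=0,\qquad\kappa_{\rm off}=1,\qquad\gamma=Nq/c.$$

Continue to write $r$, $\Phi$ and $\Psi$ for the quantities with $\gamma=1$. Then $F(\theta)=\gamma\Phi(w,\lambda/\gamma)$. As in Subsection 3.4, the Lemma applies to $u$ on the set of parameters $(w,\lambda/\gamma)$. So it suffices to make $Nq\Psi_k$ uniformly close to $u_k\hat h_k$.

We always have $q\Phi_i^S\le1$. In the averages that define (4), no user other than $k$ is on, with probability at least $1-N/q$.

An off user can start intervals of length $q^2$ in at most a fraction $1/q$ of the slots of the residue class. It has length $q$ only with probability $e^{-q}$. By the Cauchy–Schwarz inequality,

$$q\Phi^S_i\le(2/q+2e^{-q})^{1/2}\quad\text{for }i\notin S.$$

Hence $Nq\Psi_k=u_k\,q\Phi_k^{\{k\}}+o(1)$ as $q\to\infty$, uniformly in the parameter and the fading. It remains to make $q\Phi_k^{\{k\}}$ close to $\hat h_k$. In that reference system, slot $0$ is a decision slot whenever $k$ is the maximizer in all of the $q$ slots $0,-q,\dots,-(q-1)q$.

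For Rule II, a user $j\ne k$ can be the maximizer only if $r_j>q$ or

$$w_jr_j\ge(\lambda/\gamma)(q^2-q)=c\lambda(q-1)/N.$$

On $Q$, $\lambda$ is bounded below and $w$ is bounded above, so this has a probability exponentially small in $q$. A union bound over the $q$ slots gives $q\Phi_k^{\{k\}}\to Er_{k,0}=1$, uniformly in $\theta$ and the fading.

For Rule I, first fix a large $q$. The maximizer does not depend on the lengths. So $q\Phi_k^{\{k\}}$ differs from $h_k(w)$ by at most the integral of $r_{k,0}$ over the event that the maximizer varies among the $q$ slots. Since

$$E(|H_{i,n}|-|H_{i,0}|)^2\le2n^2(1-|\rho(1)|),$$

this tends to zero as $|\rho(1)|\to1$, uniformly on $Q$. Choose $\rho_0$ accordingly. ∎

## 4 What Remains of the Monotonicity Property

Under Rule I, raising one user's throughput cannot stop another user from being the maximizer in a given slot. This is the property behind the cooperativeness used in [9, 10]. It still gives convergence when the decision slots sample the rates without bias. A3 is not assumed in this section.

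Under A1 there is a $y^*$ with positive components such that $h(w^*)=y^*$, where $w_i^*=1/y_i^*$. To get it, minimize the differentiable coercive function $E\max_ir_{i,0}e^{-z_i}+\sum_iz_i$ and put $y_i^*=e^{z_i}$. This is the one-slot PFS point for $d_i=0$. Let $X^*$ be $X_0$ for the weights $w^*$, and define

$$\mu=\max_i\ \sup_{\mathcal A}\ |\mathrm{Cov}(X_i^*,I_{\mathcal A})|/y_i^*,$$

where $\mathcal A$ ranges over the events determined by the rates and lengths before slot $0$. Write $\mathrm{osc}$ for the largest component of a vector minus the smallest.

If $(r_n,s_n)$ is i.i.d., then $F(\theta)=h(w(\theta))/\bar s(\theta)$, where $\bar s$ is the mean length of the maximizer. This gives the ODE of [9], and A2 is not needed to define it.

**Theorem 4.** *Use Rule I.*

*(a) Under A1 and A2, every solution of (3) satisfies*

$$\limsup_{t\to\infty}\ \mathrm{osc}_i\,\frac{\theta_i(t)+d_i}{y_i^*}\ \le\ 2\mu+\mathrm{osc}_i\,\frac{d_i}{y^*_i}.$$

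*(b) Let $(r_n,s_n)$ be i.i.d., with $r_0$ bounded and having a bounded density. If the $d_i$ are small enough, then (3) has a unique equilibrium, and it is globally asymptotically stable.*

*Proof.* (a) Put $a_i=(\theta_i+d_i)/y_i^*$. Let $p=p(\theta)\ge1/L$ be the probability that $0$ is a decision slot when $\theta$ is frozen. This event is determined before slot $0$.

Suppose that $a_i$ is largest. Whenever $i$ is the maximizer for $w(\theta)$, it is also the maximizer for $w^*$. Hence $F_i\le(p+\mu)y_i^*$. Similarly, $F_j\ge(p-\mu)y_j^*$ if $a_j$ is smallest. Thus

$$\dot a_i\le p+\mu+d_i/y_i^*-a_i,\qquad \dot a_j\ge p-\mu+d_j/y_j^*-a_j. \tag{13}$$

Subtract and integrate.

(b) Here $F=ph$ with $p=1/\bar s$, and (13) holds with $\mu=0$. Assume $d_i\le1$. The constants below do not depend on the $d_i$. Brouwer's theorem gives an equilibrium $\theta'$; put $p'=p(\theta')$. By (13), $\theta_i'+d_i\ge y_i^*/L$, and every solution eventually enters and stays in the region where $\theta_i+d_i\ge y_i^*/(2L)$ for all $i$.

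Now put $a_i=(\theta_i+d_i)/(\theta_i'+d_i)$. In that region, $\min_ia_i\ge c_1>0$. If $a_i$ is largest, the comparison used in (a) gives $h_i(w(\theta))\le\theta_i'/p'$. Therefore

$$\dot a_i\le\frac p{p'}+\Big(1-\frac p{p'}\Big)\frac{d_i}{\theta_i'+d_i}-a_i,$$

and the reverse inequality holds for the smallest component.

The maximizers for $\theta$ and $\theta'$ differ only if some ratio $r_i/r_j$ lies in an interval whose endpoints differ by a factor of at most $1+(\mathrm{osc}\,a)/c_1$. Since the rates and their density are bounded, this has probability $O(\mathrm{osc}\,a)$. So both $|p-p'|$ and $|F(\theta)-\theta'|$ are $O(\mathrm{osc}\,a)$.

It follows that the upper derivative of $\mathrm{osc}\,a$ is at most $-(1-C\max_id_i)\,\mathrm{osc}\,a$. For small $d_i$, $\mathrm{osc}\,a$ decays exponentially. Since $\dot\theta=\theta'-\theta+O(\mathrm{osc}\,a)$, convergence and stability follow. ∎

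**Comment on the role of correlation.** For white Rayleigh fading and admissible lengths, $\mu=0$, and $y^*$ can be taken on the diagonal. By (a), the throughputs under Rule I become equal. Since $F$ is continuous and is constant on the diagonal, all solutions have the same limit.

Combined with the Corollary, this gives a sharp statement for the family $\rho(n)=\rho^{|n|}$, $0\le\rho<1$: the ODE for the deployed rule has a unique limit point for all admissible lengths if and only if $\rho=0$. Rule II has no such exception, since Theorems 2 and 3 apply to it even with white fading.
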